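# When Does the Crowd Settle? A Sharp Threshold for Almost Sure Social Learning with Misinformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen (2024) showed that when misspecified individuals pool beliefs through a rule of degree $p$, the weighted $p$-entropy identifies the states that society can settle on with positive probability. This paper studies when society settles with probability one. For $p<0$, beliefs converge almost surely under Chen's regularity conditions. For $p>0$, the true state can be the unique strict minimizer and still be driven out with probability arbitrarily close to one. Under the power-mean rule, almost sure learning is restored when the state strictly minimizes the weighted $q$-entropy for a large enough finite $q$. With $K\ge3$ states and $n$ equally weighted individuals, the critical value is

$$q^*=p\,\frac{\log n-\log\log n}{\log\frac{K-1}{K-2}}+O(1).$$

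JEL Classification: D81, D83

Keywords: Social learning, model misspecification, almost sure convergence, power means, group irrationality

> "Let her and Falsehood grapple; who ever knew Truth put to the worse, in a free and open encounter?"
>
> —John Milton, *Areopagitica*

## 1 Introduction

People who debate an open question usually weigh several explanations at once, and they often read the same evidence differently. Suppose the correct explanation would defeat each rival in a contest between the two. Will it prevail when it faces all of them together?

Existing work supports both an optimistic and a cautious answer. When individuals understand their signals, many averaging rules lead to the truth almost surely (Jadbabaie et al., 2012; Molavi et al., 2018). When they do not, Chen (2024) shows that a group can fail even though each member would succeed alone. In that model, individuals update a common belief with possibly incorrect likelihoods, and their posteriors are pooled by a rule resembling a power mean of degree $p$. Chen's Theorem 1 says that beliefs can converge only to a minimizer of the *weighted $p$-entropy*, and that each strict minimizer is a limit with positive probability.

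When a strict minimizer exists, that theorem does not say what happens with the remaining probability. For $p\neq0$ and ordinary Bayesian updating, Chen's general guarantee of almost sure learning requires dominance in the much stronger weighted $\infty$-entropy. This paper gives three results on the gap between the two.

First, when $p<0$, no probability is left over. Theorem 1 shows that beliefs converge almost surely for every regular aggregator and environment. Under the power-mean rule, the possible limits are exactly the strict minimizers.

Second, when $p>0$, the missing probability can be almost everything. With at least three states and five individuals, every regular aggregator admits an environment in which the truth is the strict minimizer, everyone would learn it alone, and society nevertheless discards it with probability close to one.

Third, I determine how much dominance rules this out. Let $\omega$ be the smallest individual weight, and put $\kappa=(K-1)/(K-2)$. Under the power-mean rule, Theorem 2 shows that a strict minimizer of the weighted $rp$-entropy is reached almost surely once $\omega r\kappa^r$ exceeds an explicit constant. Below another explicit constant, it can be driven out. This locates the critical degree up to an additive term that does not depend on the size of society or on the weights.

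Section 2 gives examples. Sections 3 and 4 describe the model and its assumptions. Sections 5 and 6 contain the characterizations, and Section 7 derives the critical degree. Section 8 treats bounded disagreement. Sections 9 and 10 review related work and conclude. Proofs are in the Appendix.

## 2 Examples

**Example 1.** (The truth loses to two weaker rivals) Ten individuals take the simple average of their posteriors over the true state $\theta^*$ and two false states. In a typical period they all see the same news. Nine of them multiply the odds of the false states against $\theta^*$ by $e^{c-0.1}$ and $e^{-c-0.1}$, where $c$ is a widely dispersed shock with mean zero. The tenth applies the further factors $(4,1/4)$ or $(1/4,4)$, each with probability one half.

When society is confident in the truth, the log odds of each false state have drift

$$\tfrac12\log(1.3\times0.925)-0.1\approx-0.008 .$$

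So the truth is the strict minimizer of the weighted $1$-entropy. When society is confident in either false state, the average of the two log odds has drift

$$\tfrac14\log(2.5\times0.90625)-\tfrac12\log(1.3\times0.925)-0.1\approx0.012 .$$

Large shocks keep society in the second situation. Appendix A.5 shows that the truth can then be discarded with probability as close to one as desired, even from a uniform prior.

**Example 2.** (A finite test for almost sure convergence) In Example 1 of Chen (2024), two individuals average their beliefs over three states. For each rival of the state $\gamma$, one individual's likelihood ratio against $\gamma$ is $1.35$ or $0.3$, and the other's is $0.75$ or $1.5$. The four combinations are equally likely. The weighted $2$-entropy of the rival relative to $\gamma$ is

$$\tfrac18\log(1.1925\times2.03625\times0.32625\times1.17)<0 .$$

By Theorem 2(i), this one inequality gives almost sure convergence to $\gamma$. Chen obtains that conclusion by an argument specific to the example.

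## 3 Model Setup

The model is that of Chen (2024). The state space $\Theta$ has $K\ge2$ elements, the true state is $\theta^*$, and there are $n\ge2$ individuals. They have positive weights $w_i$ that sum to one. Throughout,

$$k=K-1,\qquad \omega=\min_i w_i,\qquad \kappa=\frac{k}{k-1}\quad(\text{when }K\ge3).$$

For $x\in\mathbb R^n_{++}$, let $M_q(x)=(\sum_iw_ix_i^q)^{1/q}$, with $M_0(x)=\prod_ix_i^{w_i}$.

### 3.1 Social and private learning

Signal profiles $s_t=(s_{1,t},\dots,s_{n,t})$ are i.i.d. over time. Their true distribution has full support on a finite product set and may be correlated across individuals. Individual $i$ has a full-support prior $\mu_{i,0}$ and perceived signal distributions $\hat l_i(\cdot|\theta)$, which are strictly positive and distinct across states. An **environment** consists of the signal sets, the true distribution, the perceptions and the priors. The social belief $v_t$ and the posteriors satisfy

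$$v_t=F(\mu_{1,t-1},\dots,\mu_{n,t-1}),\qquad \mu_{i,t}(\theta)\propto v_t(\theta)\,\hat l_i(s_{i,t}|\theta),$$

where the aggregator $F$ preserves full support. The leading case is the **power-mean rule**, $F(\mu)(\theta)\propto M_p(\mu_1(\theta),\dots,\mu_n(\theta))$.

**Assumption 1.** (Degree $p$) *For all $\theta'\ne\theta$, the ratio $F(\mu)(\theta')/M_p(\mu_1(\theta'),\dots,\mu_n(\theta'))$ tends to $1$ as all $\mu_i$ tend to $\delta_\theta$.*

**Assumption 2.** (Uniform irreducibility) *For each $\varepsilon>0$ there is $T$ such that, from any full-support social belief with $v(\theta)\ge\varepsilon$, some sequence of at most $T$ signal profiles leads to a social belief with $v(\theta)\ge1-\varepsilon$.*

Assumption 1 is maintained throughout. Assumption 2 is imposed only where stated.

Following Chen, an aggregator is **regular** if, in addition to Assumption 1, each ratio $F(\mu)(\theta)/F(\mu)(\theta')$ lies between the smallest and the largest of the ratios $\mu_i(\theta)/\mu_i(\theta')$. An environment is **regular** if, for each $i$ and $\theta$, some signal has a strictly higher perceived likelihood under $\theta$ than under any other state.

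### 3.2 Dominance and group irrationality

Let $x_i(\theta',\theta)=\hat l_i(s_i|\theta')/\hat l_i(s_i|\theta)$. Chen's **weighted $q$-entropy** is

$$\mathcal D^w_q(\theta',\theta)=\mathbb E\log M_q\big(x(\theta',\theta)\big).$$

Write $\theta\succ_q^w\theta'$ if this is negative. The set $\hat\Theta^w_q$ of **strict minimizers** contains the states $\theta$ with $\theta\succ^w_q\theta'$ for all $\theta'\ne\theta$. The set $\Theta_q^w$ of **minimizers** is defined with weak inequalities. Both sets shrink as $q$ increases.

Society **settles on** $\theta$ if $v_t\to\delta_\theta$, or equivalently if $\mu_{i,t}\to\delta_\theta$ for all $i$. A state **survives** if $\limsup_tv_t(\theta)>0$. Perceptions are **innocuous** if $\mathbb E\log x_i(\theta,\theta^*)<0$ for all $i$ and $\theta\ne\theta^*$, so that each individual would learn the truth alone. **Strong group irrationality** is a failure to settle on $\theta^*$ despite innocuous perceptions.

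## 4 Discussion of Assumptions

**The aggregator.** Assumption 1 is weaker than Chen's tail condition because it restricts $F$ only near point masses. The power-mean rule is regular, since $M_p$ is monotone and homogeneous and the normalizing constant tends to one near a point mass.

**Irreducibility.** Assumption 2 holds whenever the aggregator and the environment are regular. Indeed, giving everyone their most favorable signal for $\theta$ multiplies all odds against $\theta$ by at most a fixed factor below one. Chen's irreducibility condition lets $T$ depend on the initial belief. That weaker condition is not enough for Theorem 1 below, as the counterexample in Appendix A.3 shows. Theorem 2(i) needs neither condition.

## 5 A Benchmark Characterization

The first result restricts the set of survivors on almost every path, whether or not beliefs converge.

**Proposition 1.** (Survivors) *Under Assumptions 1 and 2, the following holds almost surely: if $\theta$ survives and $\theta\succ_p^w\theta'$ for every other survivor $\theta'$, then society settles on $\theta$. Society also settles on each state of $\hat\Theta^w_p$ with positive probability.*

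Thus the belief in a strict minimizer tends either to one or to zero. Oscillation requires a set of survivors in which no state strictly dominates the rest. Whether such a set can exist depends on the sign of $p$.

## 6 Characterization of Almost Sure Learning

**Theorem 1.** (Negative degree) *Suppose that $p<0$ and Assumptions 1 and 2 hold.*

*(i) Almost surely, society settles on some state in $\Theta_p^w$.*

*(ii) Under the power-mean rule, society settles on $\theta$ with positive probability if and only if $\theta\in\hat\Theta^w_p$, and with probability one if and only if $\hat\Theta_p^w=\{\theta\}$.*

The main result concerns positive degrees, which include DeGroot averaging.

**Theorem 2.** (Positive degree) *Let $K\ge3$, $p>0$ and $q=rp$ with $r\ge1$.*

*(i) Let $F$ be the power-mean rule, and suppose that either*

$$\text{(a)}\quad r\ge k\ \text{ and }\ \omega\kappa^r\ge1,\qquad\text{or}\qquad\text{(b)}\quad \omega r\kappa^r\ge(80kK^p)^2 .$$

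*In every environment, if $\theta_0\in\hat\Theta^w_q$, then society almost surely settles on $\theta_0$, and $t^{-1}\log\mu_{i,t}(\theta)\to\mathcal D_p^w(\theta,\theta_0)<0$ for all $i$ and $\theta\neq\theta_0$.*

*(ii) Let $F$ be any regular aggregator of degree $p$, and suppose that*

$$\omega r\kappa^r<\frac1{20k^2}.$$

*For any priors and any $\varepsilon>0$, there is a regular environment with those priors, innocuous perceptions and $\theta^*\in\hat\Theta_q^w$ in which, with probability at least $1-\varepsilon$, beliefs do not converge and every $\mu_{i,t}(\theta^*)$ tends to zero exponentially fast.*

*(iii) The conclusion of (ii) also holds for every regular aggregator of degree $p$ if $\omega\le1/5$ and $r$ is sufficiently close to $1$. In particular, it holds with $q=p$ whenever $n\ge5$.*

Since $\log\kappa\ge1/k$, condition (a) holds for $q=p(K-1)\max\{1,\log(1/\omega)\}$. It is the convenient condition in small societies. Condition (b) is the one that matches part (ii).

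### 6.1 Proof sketch

**Why the sign of $p$ matters.** When $p<0$, the survivor with the lowest weighted relative entropy strictly dominates the other survivors, so Proposition 1 applies. When $p>0$, several states may sustain one another. A state that society has nearly dismissed benefits disproportionately from any individual who favors it. States that take turns in the lead can therefore grow faster together than any of them would alone.

**Where $\kappa$ comes from.** Away from $\delta_{\theta_0}$, individual $i$ acts on the odds against $\theta_0$ as if her weight were proportional to $w_im_i^{-p}$. Here $m_i$ is the likelihood of her signal under the social belief, relative to $\theta_0$. An individual with a tiny weight can thus become influential by rejecting the current leader.

Suppose she rejects the leader and assigns likelihood ratio $y^{1/p}$ to the other $k-1$ rivals of $\theta_0$. To first order in her effective weight, this helps the rivals as a group when $(k-1)y>k$, that is, when $y>\kappa$. Such a report adds about $\omega\kappa^r/r$ to $p\mathcal D_q^w$. Raising $y$ above $\kappa$ by order $1/r$ keeps this cost of the same order and yields a gain of order $1/r^2$. Cost and gain balance when $\omega r\kappa^r$ is of order one. Lemma 2 supplies the bound for arbitrary reports, and Lemma 3 turns a profitable report into an environment.

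## 7 Group Irrationality and Learning Robustness

Fix $K$, $w$ and the power-mean rule of degree $p$. Call $q$ **sufficient** if, in every regular environment, $\theta\in\hat\Theta_q^w$ implies that society settles on $\theta$ almost surely. The **critical degree** $q^*$ is the infimum of the sufficient values.

**Corollary 1.** (The critical degree)

*(i) If $p\le0$ or $K=2$, then $q$ is sufficient if and only if $q\ge|p|$.*

*(ii) If $p>0$ and $K\ge3$, then $p\le q^*<\infty$, and $q^*>p$ whenever $n\ge5$. As $\omega\to0$,*

$$q^*=p\,\frac{\log(1/\omega)-\log\log(1/\omega)}{\log\kappa}+O(1),$$

*where the error is bounded in terms of $K$ and $p$ only.*

Consider three states and equal weights. Harmonic averaging has $q^*=1$ in a society of any size, whereas arithmetic averaging has $q^*=\log_2(n/\log n)+O(1)$.

The failures in Theorem 2 are a form of strong group irrationality that the weighted $p$-entropy does not detect. In Chen's constructions, either the truth is locally unstable or some false state is locally stable. Here the truth is the only locally stable state, and society still discards it.

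## 8 Extension: Bounded Disagreement

The environments behind Theorem 2(ii) involve more extreme disagreement as $\omega$ falls. If disagreement is bounded, the required degree does not grow with society.

**Proposition 2.** *Let $K\ge3$, and let $F$ be the power-mean rule of degree $p>0$. Suppose that $x_i(\theta,\theta_0)\le Hx_j(\theta,\theta_0)$ for all $i,j,\theta$ and all signal profiles. If $r\ge2k$, $\kappa^{r-1}\ge2H^p$ and $\theta_0\in\hat\Theta^w_{rp}$, then society almost surely settles on $\theta_0$.*

## 9 Related Literature

The paper draws on two literatures. The first concerns non-Bayesian social learning. The closest work is Chen (2024), which is the source of the model, the weighted $p$-entropy and the positive-probability characterization. Lemma 1 and the last sentence of Proposition 1 are essentially Chen's, and are reproved for completeness. The use of Lévy's zero–one law adapts the proof of Chen's Proposition 4, which concerns sufficiently cautious updating.

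Under correct specification, almost sure learning is established by Jadbabaie et al. (2012), Molavi et al. (2018) and, for heterogeneous and time-varying rules, Oukaci et al. (2026). Kayaalp et al. (2022) study decay rates. Under misspecification, Nedić et al. (2017) and Rodríguez Farrés and Cerquides (2026) obtain almost sure results for log-linear pooling, where the increments of log odds do not depend on the current belief. These papers allow networks, which I do not consider.

The second literature concerns stability in misspecified learning and related random systems. I take the device of raising odds to a small power to obtain a supermartingale from Frick et al. (2023) and Chen (2024). Frick et al. also obtain global stability by iterated elimination of dominated states, and Bohren and Hauser (2021) connect local and global stability in sequential learning. Dai et al. (2026) study persistent mixing on faces of the simplex under Thompson sampling.

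In ecology, Benaïm and Schreiber (2019) give criteria for persistence and extinction in terms of growth rates under stationary distributions. The conditions here use only the pairwise quantities $\mathcal D_q^w$. Kroumi (2026) studies tied invasion rates in evolutionary games, an issue that also arises in Theorem 1(ii). The mechanism in Example 1 resembles the gain from rebalancing a portfolio (Cover, 1991). To my knowledge, the threshold in Theorem 2 and the inequality in Lemma 2 are new.

## 10 Conclusion

Under regularity, the weighted $p$-entropy accounts for all long-run behavior when $p<0$. When $p>0$ and there are at least three states, a guarantee of almost sure learning requires a degree of dominance that grows logarithmically in the inverse of the smallest weight.

Some questions remain. The threshold is a worst case over environments, and the construction that attains it uses correlated signals, so independent signals may allow a smaller one. The upper bound is specific to the power-mean rule. I also do not determine the bounded term in Corollary 1, or whether $q^*>p$ for all weights when $n\le4$.

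## A Proofs

### A.1 Auxiliary Results

Let $\mathcal F_t=\sigma(s_1,\dots,s_{t-1})$, so that $v_t$ is $\mathcal F_t$-measurable. Let $\xi_t(\theta',\theta)$ be $\log M_p(x(\theta',\theta))$ evaluated at $s_t$. These variables are bounded and i.i.d. over time, with mean $\mathcal D_p^w(\theta',\theta)$. For $\theta'\ne\theta$, Bayes' rule and Assumption 1 give

$$\log v_{t+1}(\theta')=\log v_t(\theta')+\xi_t(\theta',\theta)+o(1)\qquad\text{as }v_t\to\delta_\theta, \tag{1}$$

uniformly over the finitely many signal profiles. Put $I(\theta)=-\sum_iw_i\mathbb E\log\hat l_i(s_i|\theta)$, which is Chen's weighted relative entropy up to a constant.

**Lemma 1.** *(i) For $\theta'\neq\theta$, the function $q\mapsto\mathcal D_q^w(\theta',\theta)$ is strictly increasing, and*

$$\mathcal D_q^w(\theta',\theta)=-\mathcal D^w_{-q}(\theta,\theta'),\qquad \mathcal D_0^w(\theta',\theta)=I(\theta)-I(\theta').$$

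*(ii) Almost surely, if the posteriors converge, then society settles on some state.*

*(iii) Almost surely, if society settles on $\theta$, then $t^{-1}\log v_t(\theta')$ and $t^{-1}\log\mu_{i,t}(\theta')$ tend to $\mathcal D_p^w(\theta',\theta)$ for all $\theta'\neq\theta$, and $\theta\in\Theta_p^w$.*

*Proof.* (i) Each $x_i(\theta',\theta)$ takes values both above and below one. By full support, the vector $x(\theta',\theta)$ has unequal coordinates with positive probability, so the power-mean inequality is strict. The identities follow from $M_q(x)=1/M_{-q}(1/x)$ and the definition of $M_0$.

(ii) Fix $\theta'\ne\theta$. Given $\mathcal F_t$, the increment of $\log(\mu_{1,t}(\theta')/\mu_{1,t}(\theta))$ at date $t$ is a known number plus the nonconstant variable $\log x_1(\theta',\theta)$. Its absolute value therefore exceeds a fixed positive constant with conditional probability bounded away from zero, and so does so infinitely often almost surely. Hence a limit of $\mu_{1,t}$ cannot charge two states. Since likelihood ratios are bounded, $\mu_{1,t}\to\delta_\theta$ implies $v_t\to\delta_\theta$.

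(iii) Sum (1) and apply the strong law of large numbers. The limit is nonpositive because $v_t(\theta')\le1$. The difference $\log\mu_{i,t}(\theta')-\log v_t(\theta')$ is bounded. □

### A.2 Proof of Proposition 1

Fix $\theta$. Let $B=\{\theta':\theta\succ_p^w\theta'\}$ and $B'=\Theta\setminus(B\cup\{\theta\})$. Choose $\gamma>0$ with $\mathcal D_p^w(\theta',\theta)\le-3\gamma$ on $B$. Choose $\varepsilon>0$ so that the error in (1) is at most $\gamma$ when $v_t(\theta)\ge1-2\varepsilon$. By the strong law, for some $b\ge0$ the event

$$H_t=\Big\{\sum_{\tau=t}^{t+m-1}\big(\xi_\tau(\theta',\theta)+2\gamma\big)\le b\ \text{ for all }m\ge0,\ \theta'\in B\Big\}$$

has probability at least $1/2$. It is independent of $\mathcal F_t$.

Suppose that $v_t(\theta)\ge1-\varepsilon e^{-b}$, that $H_t$ occurs, and that $v_\tau(B')\le\varepsilon$ for all $\tau\ge t$. Then $v_{t+m}(B)\le\varepsilon e^{-\gamma m}$ for all $m$, by induction. Indeed, the bounds at earlier dates keep the belief in $\theta$ at least $1-2\varepsilon$, so (1) can be summed with error at most $\gamma$ per period.

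For each $t_0$, define

$$E_{t_0}=\{v_t(B)\to0\}\cup\{v_t(B')>\varepsilon\text{ for some }t\ge t_0\}.$$

Let $\underline l>0$ be the smallest true probability of a signal profile. Given $a>0$, let $T$ be supplied by Assumption 2 for $\min\{a,\varepsilon e^{-b}\}$. The previous paragraph gives

$$\mathbb P(E_{t_0}\mid\mathcal F_t)\ge\underline l^{\,T}/2\qquad\text{whenever }t\ge t_0\text{ and }v_t(\theta)\ge a. \tag{2}$$

By Lévy's zero–one law, the left side converges almost surely to the indicator of $E_{t_0}$. Hence, almost surely, if $\theta$ survives then every $E_{t_0}$ occurs. If also no state in $B'$ survives, then $v_t(B')\to0$. Taking $t_0$ large gives $v_t(B)\to0$, and so $v_t\to\delta_\theta$.

If $\theta\in\hat\Theta^w_p$, then $B'$ is empty, and (2) with $t=t_0=1$ gives the last claim. □

### A.3 Proof of Theorem 1

(i) On any path, let $\theta$ minimize $I$ over the nonempty set of survivors. For every other survivor $\theta'$, Lemma 1(i) gives $\mathcal D^w_p(\theta',\theta)<\mathcal D_0^w(\theta',\theta)\le0$. Now apply Proposition 1 and Lemma 1(iii).

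(ii) By (i) and Proposition 1, it suffices to show that society almost surely does not settle on a given $\theta\in\Theta_p^w\setminus\hat\Theta_p^w$. Define $B$ and $B'$ as in A.2. Then $B'$ is nonempty and $\mathcal D_p^w(\theta',\theta)=0$ on $B'$.

Under the power-mean rule, $\log(v_{t+1}(\theta')/v_t(\theta'))$ extends, for each signal profile, to a smooth function of $v_t$ on the closed simplex. So it is bounded, and the error in (1) is at most $C(1-v_t(\theta))$ in absolute value for some $C$.

For $\theta'\in B'$, the variable $\xi_t(\theta',\theta)$ has mean zero, and it is positive when all signals favor $\theta'$ over $\theta$. Thus $\mathbb Ee^{\xi_t(\theta',\theta)}>1$. Hence for some $c>0$ we have $\mathbb E[v_{t+1}(B')|\mathcal F_t]\ge(1+c)v_t(B')$ whenever $v_t$ is near $\delta_\theta$.

Fix $\theta_1\in B'$ and put $W_t=\log v_t(\theta_1)+(C/c)\,v_t(B')$. This process has bounded increments, and near $\delta_\theta$,

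$$\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]\ge-C(1-v_t(\theta))+Cv_t(B')=-Cv_t(B).$$

If society settles on $\theta$, then $\sum_tv_t(B)<\infty$ by Lemma 1(iii). The predictable part of the Doob decomposition of $W$ is then bounded below. Since $W_t\to-\infty$, the martingale part tends to $-\infty$. This event is null, because a martingale with bounded increments almost surely either has a finite limit or is unbounded in both directions (Durrett, 2019, Theorem 4.3.1). □

**Why irreducibility must be uniform.** Let states and signals be $\{0,1,2\}$, with $\hat l_i(s|\theta)=1/2$ if $s=\theta$ and $1/4$ otherwise. Let $F$ compute the power-mean belief $v$, keep $v(0)$, and multiply $\log(v(1)/v(2))$ by a continuous factor $\chi(v)\in[0,1]$. Take $\chi=0$ when $v(0)\le1/2$ and $v(1)/v(2)\in[1/2,2]$. Take $\chi=1$ when $v(0)\ge3/4$ or $v(1)/v(2)\notin(1/4,4)$. Assumption 1 holds.

Chen's irreducibility condition also holds. Unanimous signals $0$ send $v(0)$ to one without increasing $|\log(v(1)/v(2))|$. After enough of them, unanimous signals $1$ raise $v(1)/v(2)$ above $4$ while $v(0)\ge3/4$, and then carry beliefs toward $\delta_1$. State $2$ is symmetric.

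Now start with $v(1)=v(2)$ and $v(0)$ small. While the odds $v(0)/(1-v(0))$ are at most $1/2$, every signal profile preserves $v(1)=v(2)$ and at most doubles these odds. A unanimous signal $1$ multiplies them by $2/3$. If that profile has probability $0.9$, comparison with a random walk of negative drift shows that $v_t\to(0,\frac12,\frac12)$ with positive probability. On that event, society does not settle.

### A.4 Proofs of Theorem 2(i) and Proposition 2

Let $A=\Theta\setminus\{\theta_0\}$. The main step is a deterministic inequality.

**Lemma 2.** *Let $x_{i\theta}>0$, with $x_{i\theta_0}=1$. Let $v\in\Delta(\Theta)$, $m_i=\sum_\theta v(\theta)x_{i\theta}$ and $B=\{\theta\in A:v(\theta)>0\}$. Let $\pi\in\Delta(A)$ satisfy $\pi_\theta\ge1/k$ on $B$. Assume (a), (b), or*

*(c) $r\ge2k$, $\kappa^{r-1}\ge2H^p$, and $x_{i\theta}\le Hx_{j\theta}$ for all $i,j,\theta$.*

*Then, with vectors divided coordinatewise,*

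$$\sum_{\theta\in A}\pi_\theta\log\frac{M_p(x_{\cdot\theta}/m)}{M_p(1/m)}\le\sum_{\theta\in A}\pi_\theta\log M_q(x_{\cdot\theta}). \tag{3}$$

*Proof.* Since $\kappa^k\le4$, the inequality $r<2k$ would give $r\kappa^r<32k$. So (b) implies $r\ge2k$, and $r\ge k\ge2$ in all three cases.

**Step 1: Normalization.** Divide $x_{\cdot\theta}$ by $M_q(x_{\cdot\theta})$, multiply $v(\theta)$ by the same number, and renormalize $v$. This preserves $B$, scales $m$ by a constant, and shifts both sides of (3) equally. So assume $M_q(x_{\cdot\theta})=1$ for all $\theta$. Put

$$y_{i\theta}=x_{i\theta}^p,\qquad g_i=m_i^{-p},\qquad G=\sum_iw_ig_i,\qquad Y_\theta=\frac1G\sum_iw_ig_iy_{i\theta}.$$

Then $\sum_iw_iy_{i\theta}^r=1$, and the goal is $\sum_\theta\pi_\theta\log Y_\theta\le0$.

Let $\psi(y)=(y^r-1)/r-(y-1)$, a nonnegative convex function. Since $\psi''$ is nondecreasing, Taylor's formula shows that $\psi(y)/(y-1)^2$ is nondecreasing. Its limits at $0$ and $1$ give

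$$\psi(y)\ge\frac{r-1}{r}(y-1)^2\quad(y>0),\qquad\psi(y)\ge\frac{r-1}2(y-1)^2\quad(y\ge1). \tag{4}$$

Define $\bar y_i=\sum_\theta\pi_\theta y_{i\theta}$, $\Psi_i=\sum_\theta\pi_\theta\psi(y_{i\theta})$ and $\Psi=\sum_iw_i\Psi_i$. The normalization gives $\Psi=1-\sum_iw_i\bar y_i$. So $0\le\Psi\le1$ and

$$G\Big(\sum_\theta\pi_\theta Y_\theta-1\Big)=-\Psi+\sum_iw_i(g_i-1)(\bar y_i-1). \tag{5}$$

**Step 2: One individual.** Fix $i$ with $g_i\ne1$. The number $m_i$ is a convex combination of $1$ and the $x_{i\theta}$ with $\theta\in B$. So there is $\theta\in B$ such that $y=y_{i\theta}$ satisfies $g_i-1=\lambda(1/y-1)$ for some $\lambda\in(0,1]$.

Put $a=1/k$, so that $\kappa=1/(1-a)$, and write $\bar y_i=ay+(1-a)z$. Since $\pi_\theta\ge a$, the number $z$ is a convex combination of the $y_{i\theta'}$, and Jensen's inequality gives

$$\Psi_i\ge a\psi(y)+(1-a)\psi(z). \tag{6}$$

Let $\epsilon_i=(z/\kappa-1)_+$. I claim that

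$$(1/y-1)(\bar y_i-1)\le(1-a)\big[(1-y)(z-1)\big]_++\epsilon_i(1/y-1)_+. \tag{7}$$

For $y\ge1$, this follows from $0\le1-1/y\le y-1$ and $1-\bar y_i\le(1-a)(1-z)$. For $y<1$, note that $(1-a)z-1-\epsilon_i\le0$. Therefore

$$\frac{\bar y_i-1-\epsilon_i}{y}=a+\frac{(1-a)z-1-\epsilon_i}{y}\le(1-a)(z-1),$$

and multiplying by $1-y$ gives (7).

The first term on the right of (7) vanishes unless $y$ and $z$ lie on opposite sides of $1$. In that case (4), (6) and the AM–GM inequality give

$$\Psi_i\ge2\sqrt{a(1-a)\frac{(r-1)^2}{2r}}\;|y-1|\,|z-1|.$$

So that term is at most $\nu\Psi_i$, where $\nu=\sqrt{(k-1)r/(2(r-1)^2)}$. We have $\nu\le1$ for $r\ge k$ and $\nu\le1/2$ for $r\ge2k$.

Set $\epsilon_i=0$ when $g_i=1$. Multiplying (7) by $\lambda$ and substituting into (5) yields

$$G\Big(\sum_\theta\pi_\theta Y_\theta-1\Big)\le-(1-\nu)\Psi+\sum_iw_i\epsilon_i(g_i-1)_+. \tag{8}$$

If $\epsilon_i>0$, then $z=\kappa(1+\epsilon_i)$. Expanding $\psi$ at $\kappa$ and using (6) gives, for every $i$,

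$$\Psi_i\ge(1-a)\Big[(\kappa^r-\kappa)\epsilon_i+\frac{r-1}{2}\kappa^r\epsilon_i^2\Big]\ge(\kappa^{r-1}-1)\epsilon_i+\frac{r\kappa^r}{8}\epsilon_i^2. \tag{9}$$

**Step 3: Cases (a) and (c).** Under (a), every $y_{i\theta}\le\omega^{-1/r}\le\kappa$, so every $\epsilon_i=0$. Under (c), the normalization gives $x_{i\theta}\ge1/H$, so $g_i\le H^p$. Then (9) gives $\epsilon_i(g_i-1)_+\le\Psi_i/2$. In both cases the right side of (8) is nonpositive, and $\log Y\le Y-1$ finishes the proof.

**Step 4: Case (b).** Put $C=(80kK^p)^2$ and $\epsilon=\max_i\epsilon_i$. Let $d_i=\max_{\theta\in B\cup\{\theta_0\}}|y_{i\theta}-1|$ and $d=\sum_iw_id_i$. By (4), $d_i^2\le2k\Psi_i$. Together with (9) and (b), this gives

$$\epsilon^2\le8\Psi/C,\qquad d^2\le2k\Psi. \tag{10}$$

Also $|1/g_i-1|\le d_i$, so $(1-g_i)_+\le d_i$ and

$$\sum_iw_i(g_i-1)_+\le G-1+d .$$

Let $\theta_1$ maximize $v$. Since $m_i\ge x_{i\theta_1}/K$, we have $g_iy_{i\theta_1}\le K^p$. If $d_i\le1/2$, we also have $g_iy_{i\theta_1}\le(1+d_i)/(1-d_i)\le1+4d_i$. So $g_iy_{i\theta_1}\le1+4K^pd_i$ for every $i$. Writing $b=1-Y_{\theta_1}$, we obtain

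$$G(1-b)\le1+4K^pd. \tag{11}$$

Hence $G-1+d\le Gb+5K^pd$. By (10), $5K^p\epsilon d\le\Psi/4$. Substituting in (8), with $\nu\le1/2$, gives

$$\sum_\theta\pi_\theta Y_\theta-1\le-\frac{\Psi}{4G}+\epsilon b.$$

If $b\le0$, we are done. If $b>0$, then $\theta_1\ne\theta_0$ because $Y_{\theta_0}=1$. So $\theta_1\in B$ and $\pi_{\theta_1}\ge1/k$. Using $\log(1-b)\le-b-b^2/2$ for this state and $\log Y\le Y-1$ for the others,

$$\sum_\theta\pi_\theta\log Y_\theta\le-\frac\Psi{4G}+\epsilon b-\frac{b^2}{2k}.$$

This is nonpositive if $b\ge2k\epsilon$. Otherwise $b<2k\epsilon<1/2$ by (10), and (11) gives $G\le2(1+4K^p\sqrt{2k})\le10kK^p$. Then

$$\epsilon b\le2k\epsilon^2\le\frac{16k\Psi}{C}\le\frac{\Psi}{4G},$$

which completes the proof. □

**From the inequality to convergence.** Take $x_{i\theta}=x_i(\theta,\theta_0)$. Under the power-mean rule, the increment of $\log(v_t(\theta)/v_t(\theta_0))$ at $v_t=v$ is

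$$\Delta_\theta(v,s)=\log\frac{M_p(x_{\cdot\theta}/m)}{M_p(1/m)}.$$

It is continuous in $v$ on the closed simplex, and so is bounded in absolute value by some $\bar\Delta$. Let $f_\theta(v)=\mathbb E\Delta_\theta(v,s)$ and $\gamma=-\max_{\theta\in A}\mathcal D_q^w(\theta,\theta_0)>0$. Taking expectations in (3) gives

$$\sum_{\theta\in A}\pi_\theta f_\theta(v)\le-\gamma \tag{12}$$

for every pair $(v,\pi)$ allowed in Lemma 2.

For $\rho>0$ and full-support $v$, let $\pi^{\rho,v}_\theta=v(\theta)^\rho/\sum_{\theta'\in A}v(\theta')^\rho$. I claim that for all small $\rho$, we have $\sum_\theta\pi^{\rho,v}_\theta f_\theta(v)\le-\gamma/2$ for every full-support $v$. If not, there is a sequence of violations $(\rho_j,v_j)$ with $\rho_j\to0$. By compactness, assume $v_j\to v$ and $\pi^{\rho_j,v_j}\to\pi$. If $\theta\in A$ and $v(\theta)>0$, then $\pi^{\rho_j,v_j}_\theta\ge v_j(\theta)^{\rho_j}/k\to1/k$. So $(v,\pi)$ satisfies (12), which contradicts the violations by continuity.

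Define $V(v)=\sum_{\theta\in A}(v(\theta)/v(\theta_0))^\rho$. For a small enough fixed $\rho$,

$$\frac{\mathbb E[V(v_{t+1})\mid\mathcal F_t]}{V(v_t)}=\sum_{\theta\in A}\pi_\theta^{\rho,v_t}\,\mathbb E\big[e^{\rho\Delta_\theta(v_t,s_t)}\mid\mathcal F_t\big]\le1-\frac{\rho\gamma}2+\rho^2\bar\Delta^2<1 .$$

Thus $\sum_t\mathbb EV(v_t)<\infty$, so $V(v_t)\to0$ almost surely and society settles on $\theta_0$. Lemma 1 gives the rate. □

### A.5 Proof of Theorem 2(ii) and (iii)

**A family of environments.** Label the false states $A=\{1,\dots,k\}$, and let individual 1 have weight $\omega$. The parameters are $z\in\mathbb R_{++}^k$, $h\in\mathbb R$, an integer $J\ge1$, $L>0$ and $\eta\in(0,1)$.

All individuals have the same signal set. It contains a signal $s^\theta$ for each $\theta\in\Theta$, a residual signal, and all pairs $(b,\sigma)$ with $b\in\{1,\dots,J\}^k$ and $\sigma$ a permutation of $A$. Put $c_b(\theta)=L(b_\theta-\frac1k\sum_jb_j)$. For $\theta\in A$, set

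$$\hat l_i((b,\sigma)|\theta^*)=\beta,\qquad \hat l_i((b,\sigma)|\theta)=\beta e^{c_b(\theta)-h}\times\begin{cases}z_{\sigma(\theta)}&i=1,\\1&i\ne1.\end{cases}$$

Let $\hat l_i(s^{\theta'}|\theta)$ equal $2\beta$ if $\theta'=\theta$ and $\beta$ otherwise. The residual signal receives the remaining probability, which is positive once $\beta>0$ is fixed small enough. The signals $s^\theta$ make the environment regular and the perceived distributions distinct.

With true probability $1-\eta$ there is a *public draw*, in which everyone receives the same uniformly distributed pair $(b,\sigma)$. With probability $\eta$, the profile is uniform on the whole product set. So the true distribution has full support.

Let $\phi_q(u)=\log M_q(u,1,\dots,1)$, and define

$$\Lambda_q=\frac1k\sum_j\phi_q(z_j),\qquad\Gamma=\frac1{k^2}\sum_{j,j'}\big[\phi_p(z_{j'}/z_j)-\phi_p(1/z_j)\big].$$

The shock $c_b(\theta)$ has mean zero. So for each $\theta\in A$, as $\eta\to0$ with the other parameters fixed,

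$$\mathcal D_q^w(\theta,\theta^*)\to\Lambda_q-h,\qquad \mathbb E\log x_i(\theta,\theta^*)\to-h+\mathbf 1_{\{i=1\}}\frac1k\sum_j\log z_j. \tag{13}$$

**Lemma 3.** *If $\prod_jz_j\le1$ and $\Gamma>\max\{\Lambda_q,0\}$, then the conclusion of Theorem 2(ii) holds.*

*Proof.* Fix $h$ with $\max\{\Lambda_q,0\}<h<\Gamma$. I choose $J$, then $L$, then $\eta$. By (13), for small $\eta$ the perceptions are innocuous and $\theta^*\in\hat\Theta_q^w$.

Let $U(v)=\frac1k\sum_{\theta\in A}\log(v(\theta)/v(\theta^*))$ and $U_t=U(v_t)$. After a public draw, all individuals $i\ne1$ hold the same posterior $v^+$. It depends on $b$ but not on $\sigma$, and $U(v^+)=U_t-h$. Individual 1 holds $v^+$ reweighted by the factors $z_{\sigma(\theta)}$. Regularity of $F$ gives

$$|U_{t+1}-U_t|\le h+\max_j|\log z_j|\qquad\text{on a public draw}. \tag{14}$$

Suppose that $v^+\to\delta_\theta$ for some $\theta\in A$. By Assumption 1, $\log(v_{t+1}(\theta')/v^+(\theta'))$ tends to $\phi_p(z_{\sigma(\theta')}/z_{\sigma(\theta)})$ for $\theta'\in A$, and to $\phi_p(1/z_{\sigma(\theta)})$ for $\theta'=\theta^*$. So the average of $U_{t+1}-U_t$ over $\sigma$ tends to $\Gamma-h>0$. As a function of $v^+$, this average does not depend on $J$ or $L$.

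Now take any $v_t$ with $U_t\ge-L/8$. For distinct $\theta,\theta'\in A$ and given $b_{\theta'}$, at most one value of $b_\theta$ makes $|\log(v^+(\theta)/v^+(\theta'))|<L/2$. Hence, with probability at least $1-k^2/J$, the $k$ numbers $\log(v^+(\theta)/v^+(\theta^*))$ are pairwise at least $L/2$ apart. The largest then exceeds their mean by at least $L/4$, and so is at least $L/8-h$. In that event, $v^+$ puts mass at least $1-Ke^{h-L/8}$ on one false state.

Combining this with (14), we can fix $J$ so that, for all large $L$, the mean increment of $U$ on a public draw is at least $(\Gamma-h)/2$ whenever $U_t\ge-L/8$. By (14) and a second-order expansion, there are $\lambda>0$ and $\zeta\in(0,1)$, independent of $L$, such that

$$\mathbb E\big[e^{-\lambda(U_{t+1}-U_t)}\mid\mathcal F_t,\ \text{public draw}\big]\le\zeta^2\qquad\text{whenever }U_t\ge-L/8 .$$

Fix $L$ so large that also $U_1\ge-L/8$ and $e^{-\lambda(U_1+L/8)}\le\varepsilon$. By regularity, the increments of $U$ are bounded over all beliefs and signal profiles, with a bound that does not involve $\eta$. So for small $\eta$, the same expectation given $\mathcal F_t$ alone is at most $\zeta$.

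Let $\tau=\inf\{t:U_t<-L/8\}$. Then $\zeta^{1-(t\wedge\tau)}e^{-\lambda U_{t\wedge\tau}}$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\tau<\infty)\le e^{-\lambda(U_1+L/8)}\le\varepsilon$. On $\{\tau=\infty\}$ the supermartingale almost surely has a finite limit, so $v_t(\theta^*)\le e^{-U_t}$ decays exponentially. The same holds for each $\mu_{i,t}(\theta^*)$.

Finally, $\mathcal D_p^w(\theta^*,\theta)=-\mathcal D^w_{-p}(\theta,\theta^*)>0$ for all $\theta\in A$, so no false state is a minimizer. By Lemma 1, beliefs almost surely fail to converge on $\{\tau=\infty\}$. □

It remains to choose $z$. Write $y_j=z_j^p$ and $\ell(y)=\log(1-\omega+\omega y)$.

**Proof of (ii).** The definitions give

$$pk^2\Gamma=\sum_j\Phi(\alpha_j),\qquad\Phi(\alpha)=\sum_{j'}\log(1-\alpha+\alpha y_{j'}),\qquad\alpha_j=\frac{\omega/y_j}{1-\omega+\omega/y_j}.$$

Take $y_2=\dots=y_k=\kappa(1+\frac1{kr})$, and choose $y_1$ so that $\alpha_1=1/(10r)$. The hypothesis implies $\omega<1/(80r)$, so

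$$y_1=\frac{\omega(1-\alpha_1)}{(1-\omega)\alpha_1}\le10r\omega<\frac18 .$$

Also $(k-1)(y_2-1)=1+1/r\le2$, so $y_2^{k-1}\le e^2<8$. Thus $\prod_jz_j\le1$.

Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, for $\alpha\in[0,1/2]$ we have

$$\Phi(\alpha)\ge\log(1-\alpha)+(k-1)\log\big(1+\alpha(y_2-1)\big)\ge\frac\alpha r-5\alpha^2 .$$

So $\Phi(\alpha_1)\ge1/(20r^2)$. For $j\ge2$ we have $\alpha_j\le\omega<1/(5r)$, so $\Phi(\alpha_j)\ge0$. Therefore $p\Gamma\ge1/(20k^2r^2)>0$.

On the other hand, $\ell(y_1^r)\le0$ and $\ell(y_2^r)\le\omega\kappa^re^{1/k}$. Using $(1-1/k)e^{1/k}\le1$,

$$p\Lambda_q=\frac1{kr}\sum_j\ell(y_j^r)\le\frac{\omega\kappa^r}{r}<\frac1{20k^2r^2}.$$

Lemma 3 applies. □

**Proof of (iii).** Take $(y_1,\dots,y_k)=(y,1/y,1,\dots,1)$ with $y>1$, and put $Q(y)=\ell(y)+\ell(1/y)$. The product of the $y_j$ is one, and

$$pk\Lambda_p=Q(y),\qquad pk^2(\Gamma-\Lambda_p)=Q(y^2)-4Q(y).$$

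With $c=\omega(1-\omega)$ and $u=y+1/y-2$, we have $Q(y)=\log(1+cu)>0$ and $Q(y^2)=\log(1+4cu+cu^2)$. Moreover,

$$1+4cu+cu^2-(1+cu)^4=c(1-6c)u^2+O(u^3).$$

If $\omega\le1/5$, then $c\le4/25<1/6$. So $\Gamma>\Lambda_p>0$ for $y$ close to one. By continuity, $\Gamma>\Lambda_q$ for $q$ close to $p$, and Lemma 3 applies. □

Example 1 is this construction with $k=2$, $p=q=1$, $\omega=1/10$, $z=(4,1/4)$ and $h=0.1$. There $\Lambda_1\approx0.092$ and $\Gamma\approx0.112$.

### A.6 Proof of Corollary 1

Assumption 2 holds because the rule and the environments are regular.

**Values $q<|p|$ are never sufficient.** Use the environments of A.5, which are defined for all $K\ge2$, with $J=1$, all $z_j=2$ and $\Lambda_q<h<\Lambda_{|p|}$. For small $\eta$, (13) gives $\theta^*\in\hat\Theta_q^w$ and $\mathcal D^w_{|p|}(\theta,\theta^*)>0$ for all $\theta\in A$. If $p\ge0$, society almost surely does not settle on $\theta^*$, by Lemma 1(iii). If $p<0$, every $\theta\in A$ satisfies $\theta\succ_p^w\theta^*$. A minimizer of $I$ over $A$ then belongs to $\hat\Theta_p^w$, so society settles on it with positive probability.

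**Part (i).** Let $\theta\in\hat\Theta^w_{|p|}$. For $\theta'\ne\theta$, Lemma 1(i) gives $\mathcal D_p^w(\theta,\theta')=-\mathcal D^w_{-p}(\theta',\theta)>0$, so no other state is a minimizer.

- If $p<0$, Theorem 1 gives almost sure convergence to $\theta$.
- If $p=0$, the log odds against $\theta$ are random walks with negative drift.
- If $p>0$ and $K=2$, then $\theta$ survives almost surely, since otherwise society would settle on the other state. Proposition 1 applies.

So $|p|$ is sufficient, and hence so is every larger value.

**Part (ii).** Theorem 2(i) gives $q^*<\infty$, and Theorem 2(iii) gives $q^*>p$ when $n\ge5$. Let $r_-$ and $r_+$ solve $\omega r\kappa^r=1/(20k^2)$ and $\omega r\kappa^r=(80kK^p)^2$ respectively. For small $\omega$ we have $r_->1$, and Theorem 2 gives $pr_-\le q^*\le pr_+$. Both roots satisfy

$$r\log\kappa+\log r=\log(1/\omega)+O(1).$$

It follows that $\log r=\log\log(1/\omega)+O(1)$, and substituting this back gives the stated formula. □
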